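# Unavoidable Oscillations of Minimal Optimal Selections in Maximum Flow Problems

Claude

*Autonomous unpublished manuscript*

A minimal optimal selection chooses among the optimal solutions of a parametric problem by minimizing a fixed real-valued, separable, strictly convex function $v$. Gautier, Granot, and Zheng (1998) showed that such selections are monotone for pairs of substitutes or complements. We show that for other pairs no choice of $v$ comes close to monotonicity. In the maximum flow problem on the complete bipartite network with $N$ inner nodes, every such $v$ admits capacities under which one arc fills and empties $2^{\Omega(\sqrt N/\ln^2 N)}$ times as a single other capacity grows, although one flow stays optimal throughout. The exponent $1/2$ is best possible, since a suitable $v$ allows only $2^{O(\sqrt{N\ln N})}$ such oscillations. By contrast, maximizing the product of the arc flows that can be positive gives a well-behaved selection outside this class. On any network with $n$ arcs, it moves the flow in an arc by at most $8\sqrt n$ times that arc's capacity in total as one other capacity grows.

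*Key words:* Sensitivity, optimal selections, tie-breaking, monotonicity, parametric flows, lower bounds.

## 1. Introduction

This paper asks how far the Monotonicity Theorem of qualitative sensitivity analysis can be extended beyond substitutes and complements. When a monotropic problem has many optimal solutions, Gautier, Granot, and Zheng (1998) select the one that minimizes a separable, strictly convex function $v$. They prove that this *minimal optimal selection* has the ripple, monotonicity and smoothing properties of Granot and Veinott, Jr. (1985), and they leave the choice of $v$ to the user.

Their example of a problem in which ties are common is the maximum flow problem. There one might expect a good choice of $v$ to keep every arc nearly monotone in every capacity, since no cost forces the flow to be rerouted. We measure the departure from monotonicity by the *turnover* of a selection. This is the largest total movement of the flow in one arc, in units of that arc's capacity, while one other capacity increases.

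We obtain three results, stated in §3. First, on the complete bipartite network with $N$ inner nodes, every minimal optimal selection has turnover $2^{\Omega(\sqrt N/\ln^2N)}$. The proof is in §4. Next, on every simple network with $N$ nodes, some minimal optimal selection has turnover $2^{O(\sqrt{N\ln N})}$. The quadratic functions suggested by Gautier, Granot, and Zheng do much worse, with turnover $2^{\Omega(N)}$ on the complete bipartite network. Finally, allowing $v$ to be infinite at zero flow yields a well-behaved selection with turnover at most $8\sqrt n$, where $n$ is the number of arcs. These particular choices are treated in §5.

Exponentially long parametric flow problems go back to Zadeh (1973). Later constructions include those of Carstensen (1983), Disser and Skutella (2019), and Klimm and Warode (2022). In all of them the costs are designed together with the capacities. At the other extreme, Brunsch et al. (2015) show that the expected number of breakpoints is polynomial when the capacities are fixed first and the costs are then drawn uniformly at random. In our setting the network and the tie-breaking costs come first, the costs are arbitrary, and only the capacities may be designed. We know of no earlier superpolynomial lower bound that holds for all generic costs on a fixed network. The nearest statement about arbitrary labels that we know of is due to Kane, Lovett, and Rao (2019): a labelling of the complete bipartite graph by binary vectors with no zero-sum cycle needs an exponentially large label space. That result bounds the size of the labels, whereas our costs may be any real numbers.

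The doubling step in our proof is Zadeh's. The main new step shows that every generic cost vector contains a large subdivided copy of his network, with the required cost inequalities. For this we use the $\alpha$-maximal graphs of Tomon (2022), which descend from Komlós and Szemerédi (1996), and his idea of connecting vertices through randomly sampled colors.

## 2. Notation and preliminaries

Consider a directed network with a source, a sink and $n$ arcs. The parameter $t=(t_k)\ge 0$ is the vector of arc capacities, and $X(t)$ is the set of maximum flows with $0\le x\le t$.

Call $v(x)=\sum_k v_k(x_k)$ *admissible* if each $v_k:\mathbb R\to\mathbb R$ is nonnegative, strictly convex and coercive. The function $v$ may depend on the network but not on $t$. The minimal optimal selection is
$$x(t)=\operatorname{argmin}\{v(x):x\in X(t)\}. \tag{1}$$
By Theorem 4 of Gautier, Granot, and Zheng (1998), it is *well behaved*: it has the ripple, monotonicity and smoothing properties of their Theorems 1–3.

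The *turnover* of a selection is the supremum of
$$\frac1{t_i}\sum_{r=1}^K |x_i(t^r)-x_i(t^{r-1})| \tag{2}$$
over all arcs $i\ne j$ and all finite sequences $t^0\le\dots\le t^K$ that differ only in component $j$ and have $i$th component $t_i>0$. If the selection is well behaved and $i,j$ are substitutes or complements, then (2) is at most one.

For even $N$, let $G$ be the complete bipartite graph with $N/2$ nodes on each side and all arcs directed from left to right. The network $B_N$ consists of $G$, a source with an arc to each left node, and a sink with an arc from each right node.

*Paths and cycles.* Paths and cycles are simple and may use arcs in either direction. Given a cost vector $c$, the cost $c(P)$ of a path or cycle is the sum over its forward arcs minus the sum over its backward arcs. We call $c$ *generic* if no cycle has cost zero. Along a path of $G$, forward and backward arcs alternate.

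We often use the conformal decomposition of a flow into paths and cycles (see Rockafellar 1984). It implies that a minimum-cost flow problem with generic costs has at most one optimal solution.

## 3. Turnover of optimal selections

**Theorem 1 (Unavoidable Oscillation).** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large even $N$, with*
$$h=\lfloor\gamma\sqrt N/\ln^2N\rfloor,\qquad K=2^{h-1}.$$
*For every admissible $v$ on $B_N$ there are arcs $i\ne j$ and capacity vectors $t^0\le\dots\le t^K$, differing only in component $j$, such that $x_i(t^0),\dots,x_i(t^K)$ alternate between $0$ and the capacity $t_i>0$. All these capacity vectors have the same maximum flow value.*

**Remark 1 (Source of the oscillation).** By the last assertion, $x(t^0)$ is optimal for every $t^r$. The movement is caused entirely by the tie-breaking.

**Theorem 2 (Best Exponent).** *On every network with $N$ nodes and no loops or parallel arcs, some admissible $v$ has a minimal optimal selection with turnover $2^{O(\sqrt{N\ln N})}$.*

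Thus the least turnover of a minimal optimal selection on $B_N$ is $2^{N^{1/2+o(1)}}$.

For the third result, let $J(t)$ be the set of arcs that are positive in some maximum flow. The *product selection* is the unique maximizer of $\prod_{k\in J(t)}x_k$ over $X(t)$. This is the criterion of Nash (1950), and it corresponds to the inadmissible choice $v_k=-\ln x_k$.

**Theorem 3 (Product Selection).** *On every network with $n$ arcs, the product selection is well behaved and has turnover at most $8\sqrt n$.*

**Remark 2 (Need for finiteness).** On $B_N$ this bound is at most $4N+8$. Theorem 1 therefore depends on $v$ being real-valued. Theorem 3 bounds the total movement of an arc and makes no claim about the number of its changes of direction.

## 4. Ladders

A *ladder of height $h$* for a cost vector $c$ is a chain $Z_0\subset\dots\subset Z_h$ of subgraphs of $G$, with nodes $p_l,q_l\in Z_l$, that satisfies the following conditions.

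- $Z_0$ is a path from $p_0$ to $q_0$.
- For $l\ge1$, $Z_l=Z_{l-1}\cup P_l\cup Q_l$. Here $P_l$ and $Q_l$ are paths from $p_{l-1}$ to $q_{l-1}$ whose interiors are disjoint from each other and from $Z_{l-1}$. The node $p_l$ is interior to $P_l$, and $q_l$ is interior to $Q_l$.
- The costs $c(P_l)$ and $c(Q_l)$ are both larger, or both smaller, than the cost of every path from $p_{l-1}$ to $q_{l-1}$ in $Z_{l-1}$.
- Every *link* has at least two arcs. The links are $Z_0$ and, for each $l\ge1$, the four paths into which $p_l$ and $q_l$ cut $P_l$ and $Q_l$.

Theorem 1 rests on the following statement, which is proved in §4.5.

**Theorem 4 (Ladders Under Arbitrary Costs).** *There is an absolute constant $\gamma>0$ such that, for all sufficiently large even $N$, every generic cost vector on $G$ has a ladder of height $h=\lfloor\gamma\sqrt N/\ln^2N\rfloor$.*

### 4.1. Flows in a ladder

Flows in this subsection may be negative. By conservation, a flow has a single value along each link. The next lemma is the construction of Zadeh (1973), adapted to allow either sign at each level.

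**Lemma 5.** *Given a ladder for a generic $c$, one can assign a closed bounded interval to each link, with $[0,1]$ assigned to $Z_0$, so that the following holds for every $l$. Any amount $z\in[0,2^l]$ can be sent from $p_l$ to $q_l$ in $Z_l$ with each link flow in its interval. For $z=0,1,\dots,2^l$, the values of the cheapest such flows on $Z_0$ alternate between $0$ and $1$.*

**Proof.** The case $l=0$ is clear. Let $l\ge1$ and $U=2^{l-1}$. If $P_l,Q_l$ are the dearer paths, put $(p,q)=(p_{l-1},q_{l-1})$ and $w_0=0$. Otherwise put $(p,q)=(q_{l-1},p_{l-1})$ and $w_0=-U$. Let $P,Q$ denote $P_l,Q_l$ traversed from $p$ to $q$. In both cases $c(P)$ and $c(Q)$ exceed the largest cost $\lambda$ of a path from $p$ to $q$ in $Z_{l-1}$, and every amount in $[w_0,w_0+U]$ can be sent from $p$ to $q$ in $Z_{l-1}$.

Let $g(w)$ be the least cost of sending $w$. For feasible amounts $w\le w'$,
$$g(w')-g(w)\le\lambda(w'-w). \tag{3}$$
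To see this, decompose the difference of the two optimal flows conformally, and add only its paths to the optimal flow for $w$.

Write the flows on the new links $p_l\to p$, $p_l\to q$, $p\to q_l$ and $q\to q_l$ as
$$\xi+w_0,\qquad z-\xi-w_0,\qquad \zeta,\qquad z-\zeta .$$
Choose their intervals so that the constraints read $\xi,\,z-\xi,\,\zeta,\,z-\zeta\in[0,U]$. The amount sent through $Z_{l-1}$ is $w=w_0+\xi-\zeta$. For fixed $z$, the total cost is, up to a constant,
$$g(w_0+\xi-\zeta)-c(P)\xi+c(Q)\zeta .$$
The largest possible $\xi$ is $\min(z,U)$ and the smallest possible $\zeta$ is $\max(0,z-U)$. Together they give the feasible amount
$$w=w_0+\min(z,2U-z),$$
and by (3) this choice is optimal. When $z$ moves to the next integer, $w$ moves to an adjacent integer. The lemma follows by induction. □

### 4.2. Proof of Theorem 1

We first replace $v$ by a generic linear cost. Number the arcs of $G$ as $1,2,\dots$, and let $v_k'$ be the right derivative of $v_k$. It is strictly increasing and right-continuous. Put $c^0=v'(0)$, and let $\lambda_0>0$ be smaller than $|c^0(C)|$ for every cycle $C$ with $c^0(C)\ne0$. Choose $b_1,b_2,\ldots>0$ successively, so small that
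$$0<\lambda_k:=v_k'(b_k/2)-c^0_k\le v_k'(2b_k)-c^0_k\le\lambda_{k-1}/3 .$$

Let $C$ be a cycle with lowest-numbered arc $a$, and suppose that
$$0\le x_k\le 2b_k\ \text{ for all }k\in C,\qquad x_a\ge b_a/2. \tag{4}$$
If $c^0(C)\ne0$, the cost of $C$ under $v'(x)$ has the sign of $c^0(C)$. Otherwise its sign is decided by the direction of $a$, because the later arcs contribute at most $\lambda_a/2$ to the cost under $v'(x)-c^0$. Hence $c=v'(b)$ is generic, and under (4) the cost of $C$ has the same sign for $v'(x)$ as for $c$.

Take a ladder of height $h$ for $c$, and put $Z=Z_{h-1}\cup P_h$. Consider the circulations in $Z$ that respect the intervals of Lemma 5 on $Z_{h-1}$. Such a circulation sends some amount $z$ from $p_{h-1}$ to $q_{h-1}$ through $Z_{h-1}$ and returns it along $P_h$. For $\theta=0,\dots,K$, let $f^\theta$ be the cheapest one with $z=\theta$. By (3), $f^\theta$ is also the cheapest subject to $z\le\theta$ if $P_h$ is dearer than the paths of $Z_{h-1}$, and the cheapest subject to $z\ge\theta$ if $P_h$ is cheaper.

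Let $i$ be the highest-numbered arc of $Z_0$. For a small $\eta>0$, define a flow $u$ on $G$ as follows. Put $u_k=b_k$ for $k\in Z\setminus\{i\}$ and $u_k=0$ outside $Z$. Put $u_i=0$ if $i$ is forward on $Z_0$, and $u_i=\eta$ if it is backward. Let
$$x^\theta=u+\eta f^\theta .$$
Then $x_i^\theta$ alternates between $0$ and $\eta$. Choose $\eta\le2b_i$ so small that $x^\theta_k\in[b_k/2,2b_k]$ for all $\theta$ and all $k\in Z\setminus\{i\}$.

Now define the capacities.

- Each source or sink arc has capacity equal to the total flow of $u$ at its node of $G$. Arcs of $G$ outside $Z$ have capacity zero.
- An arc $k$ of $Z_{h-1}$ has capacity equal to the largest value of $u_k+\eta f_k$ allowed by the interval of its link. In particular $t_i=\eta$. Each link has a forward and a backward arc, so these capacities enforce both ends of its interval.
- If $P_h$ is dearer, let $j$ be a backward arc of $P_h$, with capacity $b_j+\eta\theta$. This enforces $z\le\theta$. If $P_h$ is cheaper, let $j$ be a forward arc of $P_h$, with capacity $b_j-\eta\theta$. This enforces $z\ge\theta$. Every other arc $k$ of $P_h$ has capacity $2b_k$.

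Only $t_j$ depends on $\theta$. The flow $x^\theta$, extended to $B_N$, is feasible and saturates all source and sink arcs. Every maximum flow therefore does the same. On $G$ it has the form $u+\eta f$, where $f$ is one of the circulations among which $f^\theta$ is cheapest.

Decompose $f-f^\theta$ conformally into cycles of $Z$. By optimality and genericity, each has positive cost under $c$. A cycle of $Z$ through $i$ contains all of $Z_0$, so $i$ is not its lowest-numbered arc. Thus $x^\theta$ satisfies (4) for each of these cycles, and each has positive cost under the subgradient $v'(x^\theta)$. It follows that $x^\theta$ minimizes $v$ among the maximum flows. Listing the capacity vectors in increasing order of $t_j$ completes the proof. □

### 4.3. Flat graphs over $G$

We turn to Theorem 4. The inner levels of the ladder will be built from paths whose costs nearly agree with a node potential. Each further level will use paths that deviate from this potential on a much larger scale. We find these paths in a sequence of auxiliary graphs.

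Fix a generic $c$, take $N$ large, and put
$$\alpha=\frac1{6h\ln N}\ \ge\ \frac1N .$$
Call the nodes of $G$ *colors*. A *graph over $G$* is a finite graph $H$ with colored vertices, such that adjacent vertices have colors adjacent in $G$ and no vertex has two neighbors of the same color. An edge traversed from $y$ to $w$ inherits from $G$ a cost $c(y,w)=-c(w,y)$. A path of $H$ is *rainbow* if its vertices have distinct colors. It then projects to a path of $G$ with the same cost.

We call $H$ *$r$-flat* if there is a function $\pi$ on its vertices such that
$$|c(y,w)+\pi(y)-\pi(w)|\le r\quad\text{for every edge }yw .$$
A rainbow path from $y$ to $z$ then has cost within $Nr$ of $\pi(z)-\pi(y)$.

Let $|H|$ and $e(H)$ be the numbers of vertices and edges, and put $\phi(H)=e(H)/|H|^{1+\alpha}$. Following Tomon (2022), call $H$ *$\alpha$-maximal* if no subgraph has larger $\phi$. Define the *roughness* $\sigma(H)$ as the least $r$ for which $H$ has an $r$-flat subgraph $H'$ with $\phi(H')\ge(1-\alpha)\phi(H)$. The minimum is attained, since each of the finitely many subgraphs gives a linear program.

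**Lemma 6.** *There are $\alpha$-maximal graphs $H_0,\dots,H_h$ over $G$ and numbers $0\le r_0\le\dots\le r_h$ such that:*

*(i) each $H_l$ is $r_l$-flat and has $\phi(H_l)\ge N/11$;*

*(ii) for $l\ge1$, $\sigma(H_l)=N^3r_{l-1}$, and some color-preserving map from $H_{l-1}$ to $H_l$ sends edges to edges.*

**Proof.** Let $H_h$ be a subgraph of $G$ with largest $\phi$, and let $r_h=\max_k|c_k|$. Then $\phi(H_h)\ge N^{1-\alpha}/4$.

Given $H_l$, put $r=r_{l-1}=\sigma(H_l)/N^3\le r_l$, and let $H'$ and $\pi$ attain $\sigma(H_l)$. If $r=0$, put $H''=H'$. Otherwise let $d(y,w)$ be $(c(y,w)+\pi(y)-\pi(w))/r$ rounded toward zero. Then $d$ is antisymmetric and $|d|\le N^3$. Let $H''$ have the vertices $(y,a)$, for $y$ a vertex of $H'$ and $a\in\{1,\dots,N^4\}$, where $(y,a)$ has the color of $y$. For each edge $yw$ of $H'$, join $(y,a)$ to $(w,a+d(y,w))$ whenever both vertices exist.

This is a graph over $G$, and the function $\pi(y)+ra$ shows that it is $r$-flat. Each edge of $H'$ has at least $N^4-N^3\ge(1-\alpha)N^4$ copies. In both cases, therefore,
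$$\phi(H'')\ge(1-\alpha)^2N^{-4\alpha}\phi(H_l)\ge N^{-5\alpha}\phi(H_l).$$
Let $H_{l-1}$ be a subgraph of $H''$ with largest $\phi$. The inclusion, or the projection $(y,a)\mapsto y$, is the map required in (ii). Every graph constructed has
$$\phi\ge\tfrac14N^{1-(5h+1)\alpha}\ge\frac N{4e}>\frac N{11}.\qquad\square$$

### 4.4. Rainbow paths through random colors

**Lemma 7.** *There is an absolute constant $C_0$ such that the following holds with $L=\lceil C_0\alpha^{-1}\ln N\rceil$. Let $H$ be an $\alpha$-maximal graph over $G$ with $\phi(H)\ge N/11$, and let $y,z$ be vertices of different colors. Let $F$ be a set of colors that contains these two and satisfies*
$$|F|+L\le\alpha N/32000 .$$
*Draw $L$ colors outside $F$, uniformly and without replacement. With probability at least $1/2$, there are two rainbow paths from $y$ to $z$ whose costs differ by at least $\sigma(H)$, each with at least two edges and with only drawn colors in its interior.*

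The two paths may overlap, and they may coincide if $\sigma(H)=0$.

**Proof.** Put $\rho=e(H)/|H|$. Then $N/11\le\phi(H)\le\rho\le N/4$. Hence $|H|^\alpha<3$ and $\ln|H|\le2N$.

For any vertex set $S$, maximality shows that at most $\rho(|H|-|S|)$ edges avoid $S$. So at least $\rho|S|$ edges meet $S$. In particular every degree is at least $\rho$. Vertices of one color have disjoint neighborhoods, so each color has at most $|H|/\rho$ vertices.

We draw the colors one at a time and abandon the procedure if it needs more than $L$ draws. A color is *available* if it is neither in $F$ nor already drawn.

*The searches.* We use two kinds of search, *covering* and *splitting*. Each starts from a vertex whose color is unavailable. A search maintains a vertex set $S$. For each $w\in S$ it stores a walk from the starting vertex to $w$, whose interior vertices have distinct colors drawn during this search. Let $\pi(w)$ be the cost of that walk. A splitting search also marks some vertices of $S$.

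A search runs in rounds $\mu=1,2,4,\dots$. Round $\mu$ begins with a set $T$ of $\mu$ vertices of one color; in the first round $T$ consists of the starting vertex. We reset $S$ to the neighborhood of $T$, extend the walks to $T$ by one edge, and erase all marks. At this point $|S|\ge\rho\mu$, and $S$ has at most $\mu$ vertices of each color.

Call a color *ripe* if it has at least $2\mu$ vertices in $S$ or has a marked vertex. When a color $a$ is drawn, we act as follows, with ripeness evaluated before the draw.

- If $a$ has a marked vertex, the search ends.
- If $a$ is ripe and has no marked vertex, the next round begins, with $2\mu$ of its vertices in $S$ as $T$.
- If $a$ is not ripe, we examine each edge $sw$ such that $s\in S$ has color $a$ and the color of $w$ is not ripe. If $w\notin S$, we add it to $S$, with the walk through $s$. If $w\in S$ and the search is splitting, we mark $w$ provided that
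$$|c(s,w)+\pi(s)-\pi(w)|\ge\sigma(H). \tag{5}$$

A covering search ends as soon as $|S|>3|H|/4$.

A color gains vertices only while it has fewer than $2\mu$ in $S$, and it gains fewer than $2\mu$ at a time. So each color has fewer than $4\mu$ vertices in $S$, and
$$\rho\mu\le|S|\le4\mu N .$$

*Useful edges.* Call an edge *useful* if it has exactly one end in $S$, or if the search is splitting, both its ends are in $S$, and (5) holds. Put $\beta=1$ for a covering search and $\beta=1-\alpha$ for a splitting search. By maximality and by the definition of $\sigma(H)$, respectively, at most $\beta\phi(H)|S|^{1+\alpha}$ edges inside $S$ are not useful. While the search is running, the number of useful edges is therefore at least
$$\rho|S|\Bigl(1-\beta\bigl(|S|/|H|\bigr)^\alpha\Bigr)\ \ge\ \frac\alpha8\,\rho|S|\max\Bigl(1,\ln\frac{|H|}{|S|}\Bigr).$$
Here we used $1-e^{-s}\ge s/2$ on $[0,\ln3]$ and, for a covering search, $\ln(4/3)>1/4$. Putting
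$$\epsilon=\frac\alpha8\max\Bigl(1,\ln\frac{|H|}{4\mu N}\Bigr),$$
we see that there are at least $\epsilon\mu N^2/121$ useful edges before each draw of round $\mu$.

*Length of a round.* Let $Y$ be $|S|$ plus the number of marked vertices, so that $Y\le8\mu N$. Call a color *bad* if it is ripe or unavailable.

Suppose first that at most $\epsilon N/2000$ colors are bad. At most $6\mu N$ edges meet $S$ and have an end of a given color. Hence at least $\epsilon\mu N^2/200$ useful edges have no end of a bad color. For each of these edges choose an end in $S$. If the color of that end is drawn, the other end is added to $S$ or newly marked. Different edges whose chosen ends have the same color have different other ends. Thus the next draw increases $Y$ by at least $\epsilon\mu N/200$ in expectation.

Suppose instead that more than $\epsilon N/2000$ colors are bad. At most $\alpha N/32000\le\epsilon N/4000$ colors are unavailable. So the next draw is ripe, and ends the round, with probability at least $\epsilon/4000$.

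Consider the quantity $Y/(8\mu N)$, increased by one when a ripe draw ends the round. It is nondecreasing during the round and lies in $[0,2]$. In both cases a draw increases it by at least $\epsilon/4000$ in conditional expectation. The expected number of draws in the round is therefore at most $8000/\epsilon$.

Every round has $\mu\le|H|/\rho$. The numbers $\ln(|H|/4\mu N)$ thus form an arithmetic progression in $[-\ln44,\,2N]$ with difference $\ln2$. Summing over the rounds gives a harmonic sum, so a search takes $O(\alpha^{-1}\ln N)$ draws in expectation.

*Joining the paths.* Run a splitting search from $y$. It ends on drawing the color of a marked vertex $w$. By (5), there are then two rainbow paths from $y$ to $w$ whose costs differ by at least $\sigma(H)$.

Next run a covering search from $w$, and then one from $z$. Their final sets have more than $|H|/2$ vertices in common, and these vertices carry at least $\rho/2\ge N/22$ colors. After $O(1)$ further draws in expectation, we draw the color of a common vertex $w'$. Append to each of the two paths the stored walk from $w$ to $w'$ and the reverse of the stored walk from $z$ to $w'$. The different stages use different colors, so both results are rainbow paths.

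For a large enough $C_0$, the expected total number of draws is at most $L/2$. By Markov's inequality the procedure is abandoned with probability at most $1/2$. □

### 4.5. Proof of Theorem 4

Take the graphs of Lemma 6. Choose $3(h+1)$ vertices of $H_0$ with distinct colors, for example among the neighbors of one vertex. Call them *terminals*, and divide them into triples $W_0,\dots,W_h$. We identify a terminal with its image in each $H_l$ and with its color in $G$. Fix distinct $p_0,q_0\in W_0$.

A *task* $(H,y,z)$ asks for two paths as in Lemma 7. For each $l\ge1$, $y\in W_{l-1}$ and $z\in W_l$, we set the tasks $(H_l,y,z)$ and $(H_0,y,z)$. We also set two copies of $(H_0,p_0,q_0)$. This makes $18h+2$ tasks.

Order the nonterminal colors uniformly at random, and give each task its own block of $L\lceil\log_2N\rceil$ positions. If $\gamma$ is small enough, then
$$3(h+1)+L\lceil\log_2N\rceil\le\alpha N/32000, \tag{6}$$
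because the left side is $O(h\ln^3N)$ and the right side is $N/(192000\,h\ln N)$. By (6), there are enough colors for all the blocks.

Each block, taken alone, is a uniform sample without replacement. Apply Lemma 7 to its $\lceil\log_2N\rceil$ consecutive segments of length $L$, with $F$ consisting of the terminal colors and the earlier segments of that block. The task fails with probability at most $1/N$. Since $18h+2<N$, all tasks succeed for some ordering, which we now fix. Paths from different tasks project to paths of $G$ whose interiors are disjoint and contain no terminal.

Let $\pi$ witness the flatness of $H_0$. For a path $P$ from a terminal $y$ to a terminal $z$, put
$$\bar c(P)=c(P)+\pi(y)-\pi(z).$$
This is additive under concatenation, and it orders paths with the same ends as $c$ does.

From each task in $H_0$ keep one path, and call it *flat*. It has $|\bar c|\le Nr_0$. The two flat paths from $p_0$ to $q_0$ form a cycle of $G$, so genericity gives $r_0>0$. Let $Z_0$ be one of them.

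From each task $(H_l,y,z)$ with $l\ge1$, keep the path $P$ with the larger $|\bar c|$, and call it *rough*. It satisfies
$$\tfrac12N^3r_{l-1}\le|\bar c(P)|\le3Nr_l . \tag{7}$$
The lower bound is $\sigma(H_l)/2$. For the upper bound, note that the flat path from $y$ to $z$ maps to a rainbow path of $H_l$ with the same ends as $P$. Since $H_l$ is $r_l$-flat, their costs differ by at most $2Nr_l$.

Suppose that $Z_{l-1}$ has been built from flat paths and from rough paths of levels below $l$, with $p_{l-1},q_{l-1}\in W_{l-1}$. A path from $p_{l-1}$ to $q_{l-1}$ in $Z_{l-1}$ consists of fewer than $N$ links, so by (7) it has $|\bar c|\le3N^2r_{l-1}$.

For each $z\in W_l$, follow the rough path from $p_{l-1}$ to $z$ and then the reverse of the flat path from $q_{l-1}$ to $z$. Each of the three resulting paths has
$$|\bar c|\ge(\tfrac12N^3-N)\,r_{l-1}>3N^2r_{l-1}.$$
For two of them $\bar c$ has the same sign. Take these as $P_l$ and $Q_l$, and take their terminals in $W_l$ as $p_l$ and $q_l$. All the conditions for a ladder hold at level $l$, and the theorem follows by induction. □

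## 5. Particular choices of $v$

### 5.1. Quadratic functions

Let $v(x)=\sum_k a_k(x_k-x_k^0)^2$ with all $a_k>0$, as suggested by Gautier, Granot, and Zheng (1998, §4.4). Here Zadeh's network can be inserted directly, and Theorem 1 holds with $K\ge2^{N/8-3}$.

Embed the graph of a ladder of height $h=\lfloor(N-4)/8\rfloor$ in $G$, with all $p_l,q_l$ on the left, four arcs in $Z_0$, and two arcs in every other link. Choose the total costs of the links so that the ladder inequalities hold and no cycle of the ladder has cost zero. Let $i$ be an arc of $Z_0$, and put $b_i=0$.

Every link has a forward and a backward arc other than $i$, and each $v_k'$ is continuous and unbounded above. We can therefore choose $b_k>0$ for $k\ne i$ so that $c=v'(b)$ gives each link its prescribed total. For small $\eta$, every cycle of the ladder has the same sign under $v'(x^\theta)$ as under $c$, by continuity. The rest of §4.2 applies unchanged.

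### 5.2. Linear and nonseparable functions

Let $c$ be any generic cost vector on $G$. The construction of §4.2 applies with $c$ in place of $v'(x)$ and with any $b>0$. So Theorem 1 also holds for the rule that selects the maximum flow of least cost. This includes the lexicographic rules on the arcs of $G$, which correspond to $c_k=\pm3^{-k}$.

In other words, *every* generic cost matrix gives rise to a capacitated transportation problem whose optimal cost, as a function of one capacity, has at least $K/2$ breakpoints. Indeed, the optimum is unique, so it would be affine on any interval on which the optimal cost is affine. No interval $[t_j^{r-1},t_j^{r+1}]$ has this property.

If lower bounds on the arcs are also allowed as parameters, separability can be dropped. Let $v$ be any real-valued strictly convex function, viewed as a function of the flow on $G$. It is differentiable almost everywhere. Each line parallel to a cycle contains at most one point at which the derivative along that cycle vanishes. By Fubini's theorem, $v$ therefore has a generic gradient $c$ at some $b>0$, and subgradients at points near $b$ are near $c$. Repeat §4.2 with $u=b$, using lower and upper bounds to impose the link intervals and to fix each arc $k$ of $G$ outside $Z$ at $b_k$. The flow in arc $i$ then moves $K$ times between its two distinct bounds.

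### 5.3. Random weights: proof of Theorem 2

Random weights were used to break ties by Mulmuley, Vazirani, and Vazirani (1987). Controlling the subgraphs in which all cycles have cost zero is an idea of Fenner, Gurjar, and Thierauf (2016). We need one weight vector that controls all such subgraphs at once.

Put $d=\lceil\sqrt{N\ln N}\rceil$ and $W=\lceil(n+1)^{N/d+2}\rceil$. Since $n\le N^2$, we have $\ln W=O(\sqrt{N\ln N})$. Choose weights $w_k$ independently and uniformly from $\{1,\dots,W\}$. Call a set of arcs *tied* if all its cycles have cost zero under $w$.

The *cycle rank* of a set of arcs is the number of its arcs outside a spanning forest. A tied set of cycle rank at least $d$ contains a tied set of cycle rank $d$, which has fewer than $N+d$ arcs. There are at most $(n+1)^{N+d}$ candidates for the latter set. Conditioning on the weights of a spanning forest shows that each is tied with probability at most $W^{-d}$. We can therefore fix $w$ so that every tied set has cycle rank less than $d$.

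Put $c_k=w_k+3^{-k}$. This vector is generic, and a flow that is cheapest under $c$ is also cheapest under $w$. The functions
$$v_k(x_k)=c_k\sqrt{(x_k+1)^2+\delta}$$
define an admissible $v$. For small $\delta>0$, every cycle has the same sign under $v'(x)$ as under $c$, for all $x\ge0$. Hence (1) selects the maximum flow that is cheapest under $c$. Add an unrestricted return arc from the sink to the source, with cost $-2NW$ in both $c$ and $w$. The selection is then the unique cheapest circulation, and no cycle of cost zero under $w$ uses the return arc.

Let $t_j=\theta$ range over an interval $[0,\Theta]$ with the other capacities fixed. Write $x(\theta)$ for the selection, and put $\theta^*=x_j(\Theta)$. By convexity and uniqueness,
$$x(\theta)=x(\Theta)\ \text{ for }\theta\ge\theta^*,\qquad x_j(\theta)=\theta\ \text{ for }\theta\le\theta^*. \tag{8}$$
On $[0,\theta^*]$, the point $x(\theta)$ is a vertex of the slice $x_j=\theta$ of the circulation polytope. It therefore moves along edges of that polytope, and each linear piece pushes flow around one cycle through $j$. The costs of successive cycles increase strictly under $c$, by convexity and uniqueness, so no cycle is used twice.

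Under $w$ these costs are nondecreasing integers of absolute value at most $3NW$. They divide $[0,\theta^*]$ into at most $6NW+1$ stages, on each of which the optimal cost under $w$ is affine. A node potential that is dual optimal at an interior point of a stage is dual optimal throughout that stage. By complementary slackness, every arc other than $j$ whose flow changes during the stage has reduced cost zero. These arcs form a tied set. Together with $j$ they have cycle rank at most $d$, and hence contain fewer than $2^d$ cycles.

The selection thus has at most $(6NW+1)2^d$ linear pieces on $[0,\theta^*]$. On each piece $x_i$ is monotone and changes by at most $t_i$. The turnover is therefore $2^{O(\sqrt{N\ln N})}$. □

### 5.4. The product selection: proof of Theorem 3

The estimate (10) below is the usual duality bound for a logarithmic barrier. The result is related in spirit to the analysis of central paths by Vavasis and Ye (1996).

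For $\epsilon>0$, let $x^\epsilon(t)$ minimize $-\sum_k\ln(x_k+\epsilon)$ over $X(t)$. As $\epsilon\to0$, the function $\prod_{k\in J(t)}(x_k+\epsilon)$ converges uniformly on the compact set $X(t)$ to $\prod_{k\in J(t)}x_k$. Hence $x^\epsilon(t)$ converges to the product selection.

On a bounded set of capacities, $x^\epsilon$ is a minimal optimal selection. This is because $-\ln(x_k+\epsilon)$ agrees on a bounded interval of nonnegative flows, up to a constant, with an admissible $v_k$. The ripple, monotonicity and smoothing properties are closed conditions on the values of a selection at two capacity vectors, so they pass to the limit. Thus the product selection is well behaved.

To bound the turnover, fix $\epsilon$ and $i\ne j$, and let $t_j=\theta\in[0,\Theta]$. Write $x(\theta)$ for $x^\epsilon$. Add an unrestricted return arc, numbered $0$, with linear cost $-B$, where $B>n/\epsilon$. Then $x(\theta)$ is the unique circulation within the capacities that minimizes
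$$-Bx_0-\sum_{k\ge1}\ln(x_k+\epsilon),$$
and (8) holds. The optimality conditions give a vector $y=y(\theta)$ orthogonal to all circulations. It has $y_0=-B$, and for $k\ge1$ the component $y_k$ is a subgradient at $x_k$ of $-\ln(\cdot+\epsilon)$ restricted to $[0,t_k]$.

Let $\theta<\theta'\le\theta^*$, with corresponding vectors $x,y$ and $x',y'$. Every cycle in a conformal decomposition of $x'-x$ has cost zero under $y'-y$. Arc $0$ contributes nothing to this cost. By strong convexity, each arc $k\notin\{0,j\}$ of the cycle contributes at least $|x_k'-x_k|/(t_k+\epsilon)^2>0$. So every such cycle passes forward through $j$, and
$$|x_i'-x_i|\le\min\bigl\{\theta'-\theta,\ (t_i+\epsilon)^2(y_j-y_j')\bigr\}. \tag{9}$$

The maximum flow value is a minimum of cut capacities, each affine in $\theta$ with slope $0$ or $1$. Hence $[0,\theta^*]$ splits into at most two intervals on which $x_0$ is affine. Let $[a,b]$ be one of them, with slope $s$. Take $\theta\in(a,b)$, $\bar\theta\in\{a,b\}$ and $\bar x=x(\bar\theta)$. Then
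$$0=y\cdot(\bar x-x)\le(y_j-Bs)(\bar\theta-\theta)+\sum_{k\ne0,j}\frac{x_k-\bar x_k}{x_k+\epsilon}\le(y_j-Bs)(\bar\theta-\theta)+n .$$
It follows that
$$-\frac n{b-\theta}\le y_j(\theta)-Bs\le\frac n{\theta-a}. \tag{10}$$

Put $\delta=\sqrt n\,(t_i+\epsilon)$. By the first bound in (9), $x_i$ varies by at most $2\delta$ in total on the part of $[a,b]$ within distance $\delta$ of its ends. By the second bound in (9) and by (10), it varies by at most $(t_i+\epsilon)^2\cdot2n/\delta=2\delta$ on the rest. The total variation over both intervals is at most $8\sqrt n\,(t_i+\epsilon)$. Letting $\epsilon\to0$ in each finite sum (2) proves the theorem. □
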